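\documentclass[11pt]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage[pdfborder={0 0 0}]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{step}{Step}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cMf}{\cM_{\mathrm{fin}}}
\newcommand{\cVadm}{\cV_{\mathrm{adm}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf{1}}

\begin{document}
\title[Optimal Semistatic Portfolios]{Optimal Semistatic Portfolios under a Sharp Entropy Condition}
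\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a discrete-time market with stocks and European options, we ask when the log-density of the martingale Schr\"odinger bridge is given by a semistatic portfolio with an integrable option position. Nutz, Wiesel and Zhao proved this for one stock and two periods, assuming that the conditional laws of the terminal price have densities bounded away from zero and infinity with respect to the option-implied law~$\nu$. We show, for any number of stocks and periods, that it suffices for~$\nu$ to have finite entropy relative to the last conditional law on some event of positive probability. This condition is sharp: every law equivalent to~$\nu$ that violates it occurs, with positive probability, as the conditional law in a model with no optimal portfolio. We also prove existence for general utility functions and, under a minorization and a calendar spread condition, for exponential utility with options at several maturities.
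\end{abstract}

\maketitle

\section{Introduction and Main Results}

Among the martingale measures that reproduce a given set of option prices, the martingale Schr\"odinger bridge is the one with least entropy relative to a reference model. It was proposed as a calibration tool in~\cite{HL} and underlies the joint S\&P\,500/VIX calibration of~\cite{Guyon}. Formal duality says that its log-density comes from a semistatic portfolio of stocks and options, namely the one that maximizes exponential utility.

That portfolio need not exist for any obvious reason. The space of semistatic outcomes is not closed~\cite{ALS}: in a limit, the option position can lose its integrability, and with it its price~\cite{NWZlimits}. Nutz, Wiesel and Zhao~\cite[Theorem~1.3]{NWZ} nevertheless proved existence for one stock and two periods, under two-sided uniform bounds on the transition density of the reference model. They left open how far these bounds can be relaxed and whether any condition is needed. They also named general utility functions and options with an earlier maturity as further problems. This paper addresses these four points.

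Let $(\Omega,\cF,(\cF_t)_{t=0}^T,P)$ be a filtered probability space with trivial $\cF_0$ and $\cF=\cF_T$, and let $S$ be an adapted $\R^d$-valued price process. The filtration may carry additional factors such as a stochastic volatility. European options are traded at time zero for the maturities in a set $\T\subseteq\{1,\dots,T\}$ containing~$T$. The payoff $g(S_t)$ costs $E^{\nu_t}[g]$, where $\nu_t$ is a probability measure on~$\R^d$ with finite first moment and barycenter~$S_0$. We abbreviate $\nu:=\nu_T$ and set
\[
 \cM:=\{Q\sim P:\ S\text{ is a $Q$-martingale and } Q\circ S_t^{-1}=\nu_t\text{ for }t\in\T\}.
\]
The relative entropy is $H(Q|P):=E^Q[\log (dQ/dP)]$ if $Q\ll P$ and $H(Q|P):=\infty$ otherwise. The martingale Schr\"odinger bridge problem is
\begin{equation}\label{eq:primal}
 \inf_{Q\in\cM}H(Q|P),
\end{equation}
and it is meaningful when $\cMf:=\{Q\in\cM: H(Q|P)<\infty\}$ is nonempty.

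For a predictable process~$h$, write $(h\cdot S)_t=\sum_{s=1}^t\langle h_s,S_s-S_{s-1}\rangle$. Following the notation of~\cite{NWZ}, let $\cV_1$ be the linear space of outcomes
\begin{equation}\label{eq:V}
 V=(h\cdot S)_T+\sum_{t\in\T}g_t(S_t),\qquad g_t\in L^1(\nu_t),\quad E^{\nu_t}[g_t]=0,
\end{equation}
where $h$ is predictable and $g_t:\R^d\to\R$ is Borel. Such an outcome is admissible, $V\in\cVadm$, if $h\cdot S$ is a martingale under every $Q\in\cMf$. Given $\gamma>0$, an \emph{optimal portfolio} is a maximizer for
\begin{equation}\label{eq:dual}
 \sup_{V\in\cV_1}E^P\big[-e^{-\gamma V}/\gamma\big].
\end{equation}
Outcomes with finite expected utility are admissible (Remark~\ref{rk:adm}), so one may equally maximize over~$\cVadm$. The following verification result, of a classical type, reduces the duality theory to the existence of an optimal portfolio.

\begin{proposition}\label{pr:verification}
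Let $V_*\in\cV_1$. Then $-V_*/\gamma$ is an optimal portfolio if and only if some $Q_*\in\cM$ has a $P$-density proportional to $e^{V_*}$. In that case the optimal portfolio is unique, $V_*\in\cVadm$, the measure $Q_*$ is the unique minimizer of~\eqref{eq:primal}, and
\begin{equation}\label{eq:density}
 \frac{dQ_*}{dP}=e^{H(Q_*|P)+V_*}.
\end{equation}
\end{proposition}

Let $P^\bullet=P^\bullet(\omega,dy)$ be the conditional law of $S_T$ given $\cF_{T-1}$ under~$P$. Our main result is the following.

\begin{theorem}\label{th:main}
Let $\T=\{T\}$ and $\cMf\neq\emptyset$. If
\begin{equation}\label{eq:cond}
 P\{H(\nu|P^\bullet)<\infty\}>0,
\end{equation}
then an optimal portfolio exists. Thus the martingale Schr\"odinger bridge has the density~\eqref{eq:density} with $V_*=(h\cdot S)_T+g(S_T)$, where $g\in L^1(\nu)$, $E^\nu[g]=0$, and $h\cdot S$ is a martingale under every $Q\in\cMf$.
\end{theorem}

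The setting of~\cite{NWZ} is $d=1$, $T=2$ and $\T=\{2\}$, with $(S_1,S_2)=(X,Y)$ the canonical process on~$\R^2$ and its natural filtration; we call it the \emph{two-period model}. The hypothesis there is $0<l\le dP^\bullet/d\nu\le L$ almost surely. Since the lower bound alone gives $H(\nu|P^\bullet)\le-\log l$, Theorem~\ref{th:main} removes the upper bound, replaces the lower bound by integrability of a logarithm, and asks for this only on an arbitrarily small event. The weaker hypothesis of \cite[Remark~3.4]{NWZ}, which involves the unknown~$Q_*$, also implies~\eqref{eq:cond}. Both hypotheses of~\cite{NWZ} exclude the Bachelier and Black--Scholes models. For these, \eqref{eq:cond} holds for \emph{every} $\nu$ such that $\cMf\neq\emptyset$; see Remark~\ref{rk:compare}.

The next theorem shows that some condition is needed, even when $P$ is equivalent to a product measure. It identifies exactly which conditional laws force existence. We write $P^1$ for the law of~$X$.

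\begin{theorem}\label{th:sharp}
Let $\nu$ be a probability measure on $\R$ with finite first moment and let $\lambda\sim\nu$ be another probability measure. In the two-period model, the following are equivalent:
\begin{enumerate}[(i)]
\item $H(\nu|\lambda)<\infty$;
\item an optimal portfolio exists for every $P\sim P^1\otimes\nu$ such that $\cMf\neq\emptyset$ and $P\{P^\bullet=\lambda\}>0$.
\end{enumerate}
\end{theorem}

Imposing a weaker integrability condition on all conditional laws does not help either. Existence can fail although $\log(dP^\bullet/d\nu)\in L^p(\nu)$ for all $p<1$, almost surely (Remark~\ref{rk:Lp}).

We turn to general preferences. Let $u:\R\to[-\infty,\infty)$ be concave, nondecreasing and upper semicontinuous with $u(0)>-\infty$; the initial capital is absorbed into~$u$. Let $v(z)=\sup_x[u(x)-xz]$ for $z>0$. We use the convention $E^P[u(V)]=-\infty$ if $u(V)^-\notin L^1(P)$.

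\begin{theorem}\label{th:utility}
Let $\T=\{T\}$ and suppose that
\begin{enumerate}[(i)]
\item some $Q_0\in\cM$ satisfies $E^P[v(c\,dQ_0/dP)]<\infty$ for all $c>0$;
\item on an event of positive probability, $\nu\ll P^\bullet$ and $\int v(1+d\nu/dP^\bullet)\,dP^\bullet<\infty$.
\end{enumerate}
Then $\sup_{V\in\cV_1}E^P[u(V)]$ is finite and attained. For any maximizer, $h\cdot S$ is a martingale under each $Q\in\cM$ such that $E^P[v(c\,dQ/dP)]<\infty$ for some $c>0$.
\end{theorem}

For exponential utility, (i) and (ii) are the hypotheses of Theorem~\ref{th:main}. For logarithmic and power utilities, $v$ has at most linear growth on $[1,\infty)$ and (ii) reduces to $P\{\nu\ll P^\bullet\}>0$.

Several maturities bring a new difficulty, because large positions at different dates can offset each other. We rule this out by a lower bound on the prices of calendar spreads. Below, $\preceq_c$ is the convex order, and the mutual information of a coupling is its entropy relative to the product of its marginals.

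\begin{theorem}\label{th:multi}
Let $\T$ be arbitrary and $\cMf\neq\emptyset$. Suppose that $(\nu_t)_{t\in\T}$ extends to a family $\nu_1,\dots,\nu_T$ of laws with barycenter $S_0$ such that the following hold.
\begin{enumerate}[(a)]
\item There is a probability $R\ll P$ with bounded density under which each $S_t$, $t\geq1$, is independent of $\cF_{t-1}$ and has a law $\lambda_t$ with $H(\nu_t|\lambda_t)<\infty$.
\item There is $\theta\in(0,1)$ such that
\begin{equation}\label{eq:gap}
 \nu_{t-1}\preceq_c\theta\nu_t+(1-\theta)\delta_{S_0},\qquad t=2,\dots,T.
\end{equation}
If $d\ge2$, each pair in~\eqref{eq:gap} has a martingale coupling with finite mutual information.
\end{enumerate}
Then an optimal portfolio exists. Thus \eqref{eq:density} holds with $V_*\in\cVadm$, and the option positions at all maturities are integrable.
\end{theorem}

For $d=1$, condition~(b) can be read off the option prices. Let $C_\rho(K)$ be the out-of-the-money price under a law $\rho$ with barycenter~$S_0$; that is, $\int(y-K)^+\rho(dy)$ for $K\ge S_0$ and $\int(K-y)^+\rho(dy)$ for $K<S_0$. Then \eqref{eq:gap} says that
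\[
 C_{\nu_{t-1}}(K)\le\theta\, C_{\nu_t}(K)\quad\text{for all strikes }K.
\]
For a Black--Scholes reference model, it suffices that $\cMf\neq\emptyset$ and that this inequality holds between consecutive traded maturities (Remark~\ref{rk:multi}).

The result closest to Theorem~\ref{th:multi} is due to Nutz and Wiesel~\cite{NW}. For $d=1$, $T=2$ and $P=\nu_1\otimes\nu_2$, they obtain integrable potentials under a support condition which forces $\nu_1$ to be compactly supported, and they leave open whether it can be dropped. Their hypotheses imply ours, while ours also allow, for instance, lognormal marginals. Example~\ref{ex:gap} shows that neither their condition nor~(b) can simply be omitted. Other reference measures and higher dimensions are treated in \cite{BLS,CMS,CCRW,KRW} for two compactly supported marginals, and \cite{BBBL} describes the structure of the two-marginal bridge. For general utilities bounded from above, R\'asonyi~\cite{Rasonyi} proves existence when the static positions are confined to so-called small cones, a framework that excludes linear spaces of options.

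The proof of Theorem~\ref{th:main} is much shorter than the one in~\cite{NWZ}, which constructs calibrated martingale measures under which the stock position is bounded. We use instead that only one half of the integrability has to come from~$P$. A single state at time $T-1$ with $H(\nu|P^\bullet)<\infty$ determines the limiting option up to an affine function and shows that its losses are $\nu$-integrable. The gains from the stock then have an integrable upper bound, hence form a martingale, and this gives the other half. For Theorem~\ref{th:multi}, we show that small relative perturbations of the marginals can be calibrated with bounded entropy. This is a constraint qualification in the spirit of~\cite{CMS}, where the martingale constraint is perturbed instead of the marginals.

Theorem~\ref{th:sharp} concerns a class of models. An individual model may have an optimal portfolio without~\eqref{eq:cond}; for example, the zero portfolio is optimal whenever $P\in\cM$. We also do not claim that (a) and (b) are necessary in Theorem~\ref{th:multi}.

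Section~\ref{se:duality} proves Proposition~\ref{pr:verification} and studies maximizing sequences. Section~\ref{se:attain} proves the three existence theorems, and Section~\ref{se:failure} contains the counterexamples.

\section{Duality and Maximizing Sequences}\label{se:duality}

In this section $\T$ is arbitrary. Let $\cK$ be the linear space of all $c+(h\cdot S)_T$ with $c\in\R$ and $h$ predictable. It contains every affine function of each~$S_t$. We use three known results.

\begin{lemma}\label{le:facts}
\leavevmode
\begin{enumerate}[(i)]
\item If $S$ is a $Q$-martingale, $h$ is predictable, and the positive or the negative part of $(h\cdot S)_T$ is $Q$-integrable, then $h\cdot S$ is a $Q$-martingale.
\item The space $\cK$ is closed under convergence in $P$-probability.
\item Every $L^1$-bounded sequence has a subsequence such that the Ces\`aro means of all further subsequences converge a.s.\ to one integrable limit.
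\end{enumerate}
\end{lemma}

\begin{proof}
For (i), see \cite[Theorems~1 and~2]{JS}; (iii) is Koml\'os' theorem~\cite{Komlos}. The space of all $(h\cdot S)_T$ is closed in $L^0(P)$ by~\cite{Stricker}; see also \cite[Section~6.8]{DS}. Adding a one-dimensional space preserves closedness, which gives~(ii).
\end{proof}

The inequality $zw\le z\log z-z+e^w$ shows that for probability measures $Q,R$,
\begin{equation}\label{eq:young}
 E^Q[W]\le H(Q|R)+E^R[e^W]\quad\text{for all measurable }W\ge0.
\end{equation}

\begin{remark}\label{rk:adm}
Let $V$ be as in~\eqref{eq:V} and let $Q\ll P$ be a martingale measure under which all $g_t(S_t)$ are integrable. If $V^+$ or $V^-$ is $Q$-integrable, Lemma~\ref{le:facts}\,(i) shows that $h\cdot S$ is a $Q$-martingale and
\[
 E^Q[V]=\sum_{t\in\T}E^Q[g_t(S_t)].
\]
The right-hand side vanishes if $Q\in\cM$. Together with~\eqref{eq:young}, this shows that $V\in\cVadm$ whenever $E^P[e^{cV}]<\infty$ for some $c\neq0$.
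\end{remark}

\begin{proof}[Proof of Proposition~\ref{pr:verification}]
The portfolio $-V_*/\gamma$ is optimal if and only if $V_*$ minimizes $E^P[e^V]$ over~$\cV_1$. Suppose that it does, and define the probability $Q_*\sim P$ by $dQ_*/dP=e^{c+V_*}$, where $c=-\log E^P[e^{V_*}]$. If $W\in\cV_1$ is bounded from above, then $E^{Q_*}[(e^{\eps W}-1)/\eps]\ge0$ for all $\eps>0$. Monotone convergence as $\eps\downarrow0$ gives $E^{Q_*}[W]\ge0$. Taking $W=\pm(f(S_t)-E^{\nu_t}[f])$ with $f$ bounded, we see that $S_t$ has law $\nu_t$ under $Q_*$ for $t\in\T$. Next, let $t<T$ and let $A\in\cF_t$ be a set on which $S_t$ is bounded. For each coordinate~$j$, the outcomes
\[
 W=\pm\1_A(S^j_T-S^j_t)-|S_T|+\int|y|\,\nu(dy)
\]
belong to $\cV_1$ and are bounded from above. Hence $E^{Q_*}[\1_A(S_T-S_t)]=0$. It follows that $S_t=E^{Q_*}[S_T|\cF_t]$, so that $Q_*\in\cM$.

Conversely, let $Q_*\in\cM$ have density $e^{c+V_*}$ for some constant~$c$. As $V_*^-e^{V_*}$ is bounded, $V_*^-\in L^1(Q_*)$. Remark~\ref{rk:adm} yields $E^{Q_*}[V_*]=0$, hence $H(Q_*|P)=c$, and it also yields $V_*\in\cVadm$. Any $V\in\cV_1$ with $E^P[e^V]<\infty$ is admissible, so by Jensen's inequality
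\[
 E^P[e^V]=e^{-c}E^{Q_*}[e^{V-V_*}]\ge e^{-c}=E^P[e^{V_*}],
\]
with equality only if $V=V_*$ a.s. Finally, every $Q\in\cMf$ satisfies $H(Q|P)=H(Q|Q_*)+E^Q[c+V_*]=H(Q|Q_*)+c$, so $Q_*$ is the unique minimizer.
\end{proof}

For the rest of the section, let $u$ be as in Theorem~\ref{th:utility}, normalized by $u(0)=0$. Then $v\ge0$ and
\begin{equation}\label{eq:fenchel}
 zx^-\le v(z)+u(x)^-,\qquad u(x)^+\le v(z)+zx^+\qquad\text{for }x\in\R,\ z>0.
\end{equation}
The next lemma is the usual Koml\'os argument for utility maximization; compare, e.g., \cite[Theorem~4.1]{Rasonyi}.

\begin{lemma}\label{le:seq}
Suppose that condition~(i) of Theorem~\ref{th:utility} holds. Then $u_*:=\sup_{V\in\cV_1}E^P[u(V)]$ is finite, and there are $V_n\in\cV_1$ and $\bar V\in L^1(Q_0)$ such that
\[
 E^P[u(V_n)]\ge0,\qquad V_n\to\bar V\ \text{ a.s.},\qquad E^P[u(\bar V)]\ge u_*,\qquad E^{Q_0}[\bar V]\le0.
\]
The supremum $u_*$ is attained provided that
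\begin{equation}\label{eq:goal}
 \bar V-\sum_{t\in\T}g_t(S_t)\in\cK\quad\text{for some }g_t\in L^1(\nu_t),\ t\in\T.
\end{equation}
\end{lemma}

\begin{proof}
Let $Z=dQ_0/dP$ and $\cL=\{V\in\cV_1:E^P[u(V)]\ge0\}$, a convex set containing~$0$. For $V\in\cL$, \eqref{eq:fenchel} gives $V^-\in L^1(Q_0)$, so that $m:=E^{Q_0}[V^-]=E^{Q_0}[V^+]<\infty$ by Remark~\ref{rk:adm}. Using \eqref{eq:fenchel} again,
\[
 2m-E^P[v(2Z)]\le E^P[u(V)^-]\le E^P[u(V)^+]\le E^P[v(Z)]+m.
\]
Thus $m$ and $E^P[u(V)^\pm]$ are bounded by a constant $C$ independent of $V\in\cL$, and $u_*<\infty$. For $A\in\cF$ and $c>0$ we obtain
\[
 E^P[u(V)^+\1_A]\le E^P[v(cZ)\1_A]+cC,\qquad cE^{Q_0}[V^-\1_A]\le E^P[v(cZ)\1_A]+C.
\]
Taking $c$ small in the first inequality shows that $\{u(V)^+:V\in\cL\}$ is uniformly $P$-integrable. Taking $c$ large in the second, and recalling $Q_0\sim P$, shows that $\{V^-:V\in\cL\}$ is uniformly $Q_0$-integrable.

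By concavity, Ces\`aro means of a maximizing sequence in $\cL$ are again maximizing. Lemma~\ref{le:facts}\,(iii) therefore provides a maximizing sequence $V_n\in\cL$ converging a.s.\ to some $\bar V\in L^1(Q_0)$. The two inequalities for $\bar V$ follow from Fatou's lemma, the uniform integrability just shown, and the upper semicontinuity of~$u$.

If \eqref{eq:goal} holds, then $\bar V=c+\hat V$ with $c\in\R$ and $\hat V\in\cV_1\cap L^1(Q_0)$. Remark~\ref{rk:adm} gives $c=E^{Q_0}[\bar V]\le0$. Hence $\hat V\ge\bar V$, and $\hat V$ is a maximizer.
\end{proof}

\section{Integrability and Dual Attainment}\label{se:attain}

It remains to establish~\eqref{eq:goal}. We will use that for $t\in\T$, the $P$-law of $S_t$ is equivalent to~$\nu_t$, which follows from $\cM\neq\emptyset$.

\subsection{Proof of Theorems~\ref{th:main} and~\ref{th:utility}}

Recovering a function of one variable by freezing the other is a familiar device for Schr\"odinger potentials; see \cite{RT} and, for semistatic outcomes, \cite{NWZlimits}. Lemma~\ref{le:facts}\,(i) is applied in \cite[Lemma~2.6]{NWZ} when the option is known to be integrable. Here it serves to prove that integrability.

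\begin{proof}[Proof of Theorem~\ref{th:utility}]
We may assume $u(0)=0$. Let $V_n=(h^n\cdot S)_T+g_n(S_T)$ and $\bar V$ be as in Lemma~\ref{le:seq}. Then $V_n(\omega)=F_n(\omega,S_T(\omega))$ for the $\cF_{T-1}\otimes\cB(\R^d)$-measurable function
\[
 F_n(\omega,y)=(h^n\cdot S)_{T-1}(\omega)+\langle h^n_T(\omega),y-S_{T-1}(\omega)\rangle+g_n(y).
\]
Let $F=\lim_nF_n$ where a finite limit exists and $F=0$ elsewhere. Since $V_n\to\bar V$ a.s.\ and $u(\bar V)^-\in L^1(P)$, disintegration shows that for almost every~$\omega$,
\begin{equation}\label{eq:slice}
 F_n(\omega,\cdot)\to F(\omega,\cdot)\quad P^\bullet(\omega)\text{-a.s.},\qquad \int u(F(\omega,y))^-\,P^\bullet(\omega,dy)<\infty.
\end{equation}
Fix one point $\omega_0$ at which both \eqref{eq:slice} and condition~(ii) hold. Set
\[
 \lambda:=P^\bullet(\omega_0),\qquad f:=d\nu/d\lambda,\qquad g:=F(\omega_0,\cdot).
\]
By \eqref{eq:fenchel},
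\begin{equation}\label{eq:half}
 \int g^-\,d\nu\le\int(1+f)g^-\,d\lambda\le\int v(1+f)\,d\lambda+\int u(g)^-\,d\lambda<\infty.
\end{equation}
As $\nu\ll\lambda$, we have $F_n(\omega_0,\cdot)\to g$ $\nu$-a.s., and hence $F_n(\omega_0,S_T)\to g(S_T)$ $P$-a.s. The function $F_n(\omega_0,\cdot)-g_n$ is affine, so $V_n-F_n(\omega_0,S_T)\in\cK$. By Lemma~\ref{le:facts}\,(ii), there are $c\in\R$ and a predictable $h$ with
\begin{equation}\label{eq:decomp}
 \bar V=c+(h\cdot S)_T+g(S_T)\quad\text{a.s.}
\end{equation}
Now $(h\cdot S)_T\le|\bar V|+|c|+g^-(S_T)$, and the right-hand side is $Q_0$-integrable by~\eqref{eq:half}. Lemma~\ref{le:facts}\,(i) yields $(h\cdot S)_T\in L^1(Q_0)$. Returning to~\eqref{eq:decomp}, we find $g(S_T)\in L^1(Q_0)$; that is, $g\in L^1(\nu)$. This is~\eqref{eq:goal}, so a maximizer exists. The last assertion of the theorem follows from \eqref{eq:fenchel} and Remark~\ref{rk:adm}.
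\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By scaling, it suffices to treat $u(x)=1-e^{-x}$, for which $v(z)=z\log z-z+1$. Any $Q_0\in\cMf$ satisfies condition~(i) of Theorem~\ref{th:utility}, and \eqref{eq:cond} is condition~(ii). The remaining claims follow from Proposition~\ref{pr:verification}.
\end{proof}

\begin{remark}\label{rk:compare}
(1) In the two-period model, \cite[Remark~3.4]{NWZ} assumes $P\sim P^1\otimes\nu$ and
\[
 E^{Q_*^\bullet(x')}\Big[\Big|\log\frac{dP^\bullet(x')}{dP^\bullet(x)}\Big|\Big]\le I(x')\quad\text{for a.e. }(x,x'),\qquad I\in L^1(Q_*^1),
\]
where $Q_*=Q_*^1\otimes Q_*^\bullet$. Then $H(Q_*^\bullet(x')|P^\bullet(x))\le H(Q_*^\bullet(x')|P^\bullet(x'))+I(x')$. Integrating in~$x'$ and using convexity gives $H(\nu|P^\bullet(x))\le H(Q_*|P)+E^{Q_*^1}[I]$ for a.e.~$x$, so \eqref{eq:cond} holds.

(2) Suppose that $\nu$ has finite entropy relative to one nondegenerate Gaussian law. Then $\nu$ has a finite second moment by~\eqref{eq:young}, and so it has finite entropy relative to every nondegenerate Gaussian law. As $\cMf\ne\emptyset$ implies $H(\nu|P\circ S_T^{-1})<\infty$, condition~\eqref{eq:cond} is automatic in a nondegenerate Bachelier model of any dimension. Passing to logarithms, the same holds in the Black--Scholes model. If the last log-return is only conditionally Gaussian and nondegenerate, as in many discrete stochastic volatility models, then \eqref{eq:cond} says that $\nu$ has finite entropy relative to a lognormal law.
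\end{remark}

\subsection{Proof of Theorem~\ref{th:multi}}

After a translation, we may assume for the proof that $S_0=0$. The main step is the following stability property, which is established in Section~\ref{se:stable}.

\begin{proposition}\label{pr:stable}
Under (a) and (b), there are $\eps\in(0,1)$ and $C<\infty$ with the following property. Let $\nu_t'=f_t\nu_t$, $1\le t\le T$, be centered probability measures with $|f_t-1|\le\eps$. Then there is a martingale measure $Q'$ with $H(Q'|P)\le C$ under which $S_t$ has law $\nu'_t$ for all $t\geq1$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th:multi}]
Apply Lemma~\ref{le:seq} with $u(x)=1-e^{-x}$ and let $g_{t,n}$, $t\in\T$, be the option positions of~$V_n$. From $E^P[u(V_n)]\ge0$ we get $E^P[e^{V_n^-}]\le2$.

Fix $t\in\T$ and a Borel function $\rho$ with $|\rho|\le1$ such that $\int\rho\,\ell\,d\nu_t=0$ for all affine~$\ell$. Let $Q'$ be given by Proposition~\ref{pr:stable} for $f_t=1-\eps\rho$ and $f_s=1$, $s\neq t$. By~\eqref{eq:young}, $E^{Q'}[V_n^-]\le C+2$. All options in $V_n$ are $Q'$-integrable, so Remark~\ref{rk:adm} yields
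\[
 \eps\int\rho\,g_{t,n}\,d\nu_t=-E^{Q'}[V_n]\le C+2.
\]
By the Hahn--Banach theorem, the supremum of $\int\rho\,g_{t,n}\,d\nu_t$ over all such $\rho$ is the $L^1(\nu_t)$-distance from $g_{t,n}$ to the affine functions. Hence there are affine $\ell_{t,n}$ such that $\tilde g_{t,n}:=g_{t,n}-\ell_{t,n}$ is bounded in $L^1(\nu_t)$, uniformly in~$n$. Moreover,
\[
 V_n-\sum_{t\in\T}\tilde g_{t,n}(S_t)\in\cK.
\]
By Lemma~\ref{le:facts}\,(iii), there is a common subsequence along which, for each $t\in\T$, the Ces\`aro means of $\tilde g_{t,n}$ converge $\nu_t$-a.s.\ to some $g_t\in L^1(\nu_t)$. The corresponding means of $V_n$ converge a.s.\ to~$\bar V$. Lemma~\ref{le:facts}\,(ii) now gives~\eqref{eq:goal}, and we conclude by Lemma~\ref{le:seq} and Proposition~\ref{pr:verification}.
\end{proof}

\subsection{Proof of Proposition~\ref{pr:stable}}\label{se:stable}

We first show that on the line, a coupling with finite mutual information can be found at the price of increasing~$\theta$.

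\begin{lemma}\label{le:quantize}
Let $\mu,\rho$ be centered probability measures on $\R$ and $\eta\in(0,1)$. If $\mu\preceq_c\eta^2\rho+(1-\eta^2)\delta_0$, then $\mu$ and $\eta\rho+(1-\eta)\delta_0$ have a martingale coupling with finite mutual information.
\end{lemma}

\begin{proof}
Centered laws are in convex order if and only if their out-of-the-money prices are ordered. As $C_{\delta_0}=0$, the hypothesis reads $C_\mu\le\eta^2C_\rho$.

Let $U$ be uniform on $(0,1)$ and $Y=F^{-1}(U)$, where $F^{-1}$ is the quantile function of~$\rho$. Set
\[
 N=\big(\lfloor\log_\eta U\rfloor,\lfloor\log_\eta(1-U)\rfloor\big),\qquad \hat Y=E[Y|N].
\]
Both components of $N$ are geometric, so $N$ has finite Shannon entropy. Let $K\ge0$ be such that $p:=\rho((K,\infty))>0$, and choose an integer $k\ge0$ with $q:=\eta^k\in[\eta p,p]$. The event $\{U\ge1-q\}$ is $\sigma(N)$-measurable. On $(1-p,1)$, the function $F^{-1}-K$ is nonnegative and nondecreasing with integral $C_\rho(K)$. Therefore
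\[
 E[(\hat Y-K)^+]\ge\int_{1-q}^1(F^{-1}(s)-K)\,ds\ge\frac qp\,C_\rho(K)\ge\eta\,C_\rho(K).
\]
The same bound for puts with $K<0$ follows by using the events $\{U\le\eta^k\}$.

Let $\xi$ be Bernoulli with mean $\eta$ and independent of~$U$, and let $M=\xi\hat Y=E[\xi Y|\xi,N]$. The out-of-the-money prices of $M$ are at least $\eta^2C_\rho\ge C_\mu$. By Strassen's theorem~\cite{Strassen}, laws in convex order have a martingale coupling. On an extension of the space we can thus find $X$ with law~$\mu$, conditionally independent of $(\xi,U)$ given~$M$, such that $E[M|X]=X$. Then $E[\xi Y|X]=X$, and $\xi Y$ has law $\eta\rho+(1-\eta)\delta_0$. By the data processing inequality, the mutual information of $(X,\xi Y)$ is at most the Shannon entropy of~$M$, which is finite.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:stable}]
If $d=1$, we replace $\theta$ by $\sqrt\theta$ and apply Lemma~\ref{le:quantize}. In all dimensions, each pair in~\eqref{eq:gap} then has a martingale coupling with finite mutual information. Let $k_t$ be its density with respect to the product of its marginals, and set $\sigma_t=\theta k_t$. The mass at the origin does not contribute to barycenters. Hence, for $\nu_{t-1}$-a.e.~$x$ and $\nu_t$-a.e.~$y$,
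\begin{gather*}
 s_t(x):=\int\sigma_t(x,z)\,\nu_t(dz)\le1,\qquad \int z\,\sigma_t(x,z)\,\nu_t(dz)=x,\\
 \int\sigma_t(z,y)\,\nu_{t-1}(dz)=\theta.
\end{gather*}
In addition, $\sigma_t\log^+\sigma_t\in L^1(\nu_{t-1}\otimes\nu_t)$.

Let $\eps=(1-\theta)/2$, so that $(1+\eps)\theta\le1-\eps$, and let $\nu'_t=f_t\nu_t$ be as in the statement. For $t\ge2$, the part of $\nu'_t$ not reached by $\sigma_t$ has $\nu_t$-density
\[
 r_t(y):=f_t(y)-\int\sigma_t(x,y)\,\nu'_{t-1}(dx)\in[0,2].
\]
Since $\nu'_{t-1}$ and $\nu'_t$ are centered probability measures,
\[
 \int y\,r_t(y)\,\nu_t(dy)=0,\qquad m_t:=\int r_t\,d\nu_t=\int(1-s_t)\,d\nu'_{t-1}\ge1-(1+\eps)\theta\ge\eps.
\]
Define
\[
 p_t(x,y):=\sigma_t(x,y)+(1-s_t(x))\,r_t(y)/m_t\le\sigma_t(x,y)+2/\eps,
\]
except that $p_t(x,\cdot):=1$ for $x$ in the exceptional $\nu_{t-1}$-nullset. Then $p_t(x,y)\,\nu_t(dy)$ is a probability kernel which maps $\nu'_{t-1}$ to $\nu'_t$ and has barycenter $x$ for $\nu_{t-1}$-a.e.~$x$. Set also $p_1(x,y):=f_1(y)$ and
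\[
 \frac{dQ'}{dR}:=\prod_{t=1}^Tp_t(S_{t-1},S_t)\,\frac{d\nu_t}{d\lambda_t}(S_t).
\]
By~(a), the $t$-th factor has conditional $R$-expectation one given $\cF_{t-1}$. Thus $Q'$ is a probability measure under which the conditional law of $S_t$ given $\cF_{t-1}$ is $p_t(S_{t-1},\cdot)\,\nu_t$. By induction, $S_t$ has law $\nu'_t$ and $S$ is a martingale under~$Q'$. Finally,
\begin{align*}
 H(Q'|P)\le{}&\log\Big\|\frac{dR}{dP}\Big\|_\infty+\log2+2\sum_{t=1}^T\int\log^+\frac{d\nu_t}{d\lambda_t}\,d\nu_t\\
 &+2\sum_{t=2}^T\int(\sigma_t+2/\eps)\log(\sigma_t+2/\eps)\,d(\nu_{t-1}\otimes\nu_t),
\end{align*}
which is finite and does not depend on $(f_t)$.
\end{proof}

We close the section by checking the hypotheses in some cases, with $S_0$ again arbitrary.

\begin{remark}\label{rk:multi}
(1) Consider a one-dimensional Black--Scholes model with its natural filtration. Suppose that $\cMf\neq\emptyset$ and that $C_{\nu_s}\le\theta C_{\nu_t}$ for some $\theta\in(0,1)$ and all consecutive $s<t$ in~$\T$. Let $\nu_0$ be uniform on an interval centered at~$S_0$, so short that the same inequality holds between $\nu_0$ and the first traded marginal. Interpolate the measures linearly between the dates in $\{0\}\cup\T$. Then $C_{\nu_t}-C_{\nu_{t-1}}\ge(1-\theta)C_{\nu_t}/T$, which is~(b). The Gaussian law of the log-prices dominates a multiple of a product of Gaussian laws with small variance. This gives $R$ with lognormal~$\lambda_t$, and $H(\nu_t|\lambda_t)<\infty$ by Remark~\ref{rk:compare}\,(2) and convexity. So (a) holds as well.

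(2) Lognormal marginals with mean $S_0$ and strictly increasing variances satisfy~(b). Indeed, $C_{\nu_{t-1}}/C_{\nu_t}$ is continuous and less than one on $(0,\infty)$, and it tends to zero at both ends because the ratio of the densities does. In any dimension, (b) holds for $\nu_t=N(0,\Sigma_t)$ with $\Sigma_t-\Sigma_{t-1}$ positive definite. To see this, take $\theta$ close to one and use the coupling $(X,\xi(X+Z)/\theta)$, where $X\sim\nu_{t-1}$, $Z\sim N(0,\theta^2\Sigma_t-\Sigma_{t-1})$ and $\xi\sim\mathrm{Bernoulli}(\theta)$ are independent.

(3) In~\cite{NW}, $P=\nu_1\otimes\nu_2$, so (a) holds with $R=P$. It is assumed there that $\cMf\neq\emptyset$ and that $\nu_2$ charges both $(-\infty,s_-]$ and $[s_+,\infty)$, where $s_\pm$ are the endpoints of the support of~$\nu_1$. We may suppose that $\nu_2$ is not a Dirac mass. Let $J$ be the interior of the convex hull of its support. As some martingale coupling is equivalent to~$P$, we have $\nu_1(J)=1$, and the continuous ratio $C_{\nu_1}/C_{\nu_2}$ is less than one on~$J$. At each end of $J$, either $C_{\nu_1}$ vanishes nearby, or $\nu_2$ has an atom at the endpoint while $\nu_1$ has none. In both cases the ratio tends to zero, so (b) holds.
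\end{remark}

\section{Failure of Dual Attainment}\label{se:failure}

\subsection{Proof of Theorem~\ref{th:sharp}}

The construction uses a series of options, each of which is nearly offset by a stock position, so that the outcomes are summable while the options are not summable in~$L^1(\nu)$. Cancellation of this kind also underlies the example of~\cite{ALS}. Here the sum must in addition be the log-density of the bridge, and both $\nu$ and one conditional law are prescribed. The options come from the following lemma.

\begin{lemma}\label{le:blocks}
Let $\nu$ be a probability measure on $\R$ and let $a:\R\to[0,\infty)$ be Borel with $\int a\,d\nu=\infty$. There are disjoint bounded Borel sets $D_1,D_2,\dots$ of positive measure, covering $\R$ up to a nullset, and affine functions $\varphi_n$ such that
\[
 \int_{D_n}\varphi_n\,d\nu=0,\qquad \varphi:=\sum_n\varphi_n\1_{D_n}\le a,\qquad \varphi\notin L^1(\nu),
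\]
and $D_1$ lies to the left of~$D_2$. If $\nu$ is atomless, we can also achieve $\sup_{D_n}|\varphi|\le\inf_{D_n}a$ for all~$n$.
\end{lemma}

\begin{proof}
We may disregard the covering and ordering requirements. Indeed, the uncovered part can be cut into bounded sets on which we put $\varphi=0$. Moreover, one set on which $\varphi$ is not a.s.\ zero can be cut at its barycenter into two sets $D_1,D_2$, on which we reset $\varphi=0$.

Suppose first that $\sum_ya(y)\nu(\{y\})=\infty$. Group the atoms into pairs $D_n=\{y_n,y_n'\}$, labeled so that $a(y_n)\nu(\{y_n\})\ge a(y'_n)\nu(\{y'_n\})$. Let $\varphi_n$ be the affine function with $\varphi_n(y_n)=a(y_n)$ and zero integral over~$D_n$. Then $\varphi_n(y_n')\le0$, so $\varphi\le a$, and $\int\varphi^+d\nu=\infty$.

Otherwise, $a$ has infinite integral over the complement of the atoms. For integers $k\ge1$ and~$j$, let $E_{k,j}$ be the set of non-atoms in $\{k\le a<k+1\}\cap[j,j+1)$. Then $\sum_{k,j}k\,\nu(E_{k,j})=\infty$. Fix $E=E_{k,j}$ with $\nu(E)>0$, and let $\delta>0$ be the distance between the $1/3$- and $2/3$-quantiles of $\nu(\,\cdot\,|E)$. For an integer $m\ge8/\delta$, cut $E$ at its quantiles into consecutive pieces $B_1,\dots,B_{3m}$ of equal measure. Their diameters sum to at most one. Hence, for at least half of the indices $i\le m$, both $B_i$ and $B_{2m+i}$ have diameter at most~$\delta/4$. For each such~$i$, put $D=B_i\cup B_{2m+i}$ and write the barycenters of the two pieces as $z\mp r$. Then $r\ge\delta/2$, so $r/2\le|y-z|\le3r/2$ on~$D$. The affine function $k(y-z)/(2r)$ has zero integral over~$D$, and its modulus on $D$ lies in $[k/4,k]$. These sets $D$ have total measure at least $\nu(E)/3$, so they contribute at least $k\,\nu(E)/12$ to $\int|\varphi|\,d\nu$. Summing over $k,j$ completes the proof.
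\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
Theorem~\ref{th:main} shows that (i) implies~(ii). Suppose that $H(\nu|\lambda)=\infty$. We first construct a calibrated martingale measure~$Q$, and then a reference measure $P$ violating~(ii). The barycenter of a finite measure means that of its normalization.

\begin{step}
\emph{The state with conditional law $\lambda$.} Write $\log(d\nu/d\lambda)=2a-\psi$, where $2a$ is the positive part and $\psi$ the negative part. Then $\int a\,d\nu=\infty$. Moreover $e^\psi\le1+d\lambda/d\nu$, so that $\int e^\psi d\nu\le2$ and $\psi\in L^1(\nu)$. Let $D_n,\varphi_n,\varphi$ be given by Lemma~\ref{le:blocks} and let $M_n$ be the slope of~$\varphi_n$. As $\varphi\le a$ and $a\geq0$,
\[
 q_0:=\tfrac12e^{\varphi-2a}\le\tfrac12e^{-|\varphi|},\qquad w:=1-q_0\in[\tfrac12,1].
\]
Let $x_0$ be the barycenter of $q_0\nu$ and $b_n$ the barycenter of $w\1_{D_n}\nu$. Then $b_1<b_2$. Since $\int_{D_n}\varphi\,d\nu=0$ and $|\varphi|q_0\le1/2\le w$,
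\begin{equation}\label{eq:bn}
 |\varphi_n(b_n)|=\frac{|\int_{D_n}\varphi\,q_0\,d\nu|}{\int_{D_n}w\,d\nu}\le1.
\end{equation}
\end{step}

\begin{step}
\emph{The remaining states.} We perturb the measures $w\1_{D_n}\nu$ so that they become equivalent to $\nu$ and have distinct barycenters. Let
\[
 \delta_n:=\tfrac12\inf_{y\in D_n}e^{-|\varphi(y)|-y^2}>0,\qquad r:=w\sum_n\delta_n\1_{D_n},
\]
and let $x_{-1}$ be the barycenter of~$r\nu$. It differs from $b_j$ for some $j\in\{1,2\}$, and so it moves strictly monotonically when $\delta_j$ is decreased. After decreasing this one weight if necessary, $x_{-1}\notin\{x_0,b_1,b_2,\dots\}$. For $\eps_n\in(0,2^{-n-1}]$, set
\[
 q_n:=(w-r)\1_{D_n}+\eps_nr\quad(n\ge1),\qquad q_{-1}:=\Big(1-\sum_{n\geq1}\eps_n\Big)r.
\]
The functions $q_i$, $i\ge-1$, are $\nu$-a.s.\ strictly positive and sum to one. For $n\ge1$, the barycenter $x_n$ of $q_n\nu$ is a weighted average of $b_n$ and~$x_{-1}$. It is a strictly monotone function of $\eps_n$ alone and tends to $b_n$ as $\eps_n\to0$. In view of~\eqref{eq:bn}, we can choose the $\eps_n$ successively so that all $x_i$, $i\ge-1$, are distinct and
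\begin{equation}\label{eq:epsn}
 |\varphi_n(x_n)|\le2,\qquad \eps_n\sup_{y\in\R}e^{|M_n(y-x_n)|-y^2}\le2^{-n}.
\end{equation}
Define $Q$ on $\R^2$ by $Q(X=x_i,\,Y\in dy)=q_i(y)\,\nu(dy)$ for $i\geq-1$. Then $Q$ is a martingale measure with second marginal~$\nu$, and it is equivalent to the product of its marginals.
\end{step}

\begin{step}
\emph{The log-density.} For $n\geq1$, consider the outcomes
\[
 G_n:=-M_n\1_{\{X=x_n\}}(Y-X)+\varphi_n(Y)\1_{D_n}(Y)\in\cV_1,
\]
and let $\Gamma:=\sum_n|G_n|$. For $y\in D_m$ we have
\[
 \Gamma(x_i,y)=\begin{cases}
 |\varphi_m(x_m)|,& i=m,\\
 |\varphi(y)|,& i\in\{-1,0\},\\
 |M_i(y-x_i)|+|\varphi(y)|,&\text{otherwise}.
 \end{cases}
\]
Using \eqref{eq:epsn} together with $q_0\le\frac12e^{-|\varphi|}$ and $r(y)\le e^{-|\varphi(y)|-y^2}$, we obtain
\begin{equation}\label{eq:Gamma}
 E^Q[e^\Gamma|Y=y]=\sum_{i\ge-1}q_i(y)e^{\Gamma(x_i,y)}\le e^2+1+\tfrac12+1\le10.
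\end{equation}
Let
\[
 V_N:=\sum_{n\le N}G_n-\psi(Y)+E^\nu[\psi]\in\cV_1,\qquad V:=\lim_NV_N.
\]
We have $E^Q[V_N]=0$ and $|V_N-V|\le\Gamma$. By \eqref{eq:Gamma} and dominated convergence,
\begin{equation}\label{eq:VN}
 E^Q[V]=0,\qquad E^Q[e^{V_N-V}]\to1.
\end{equation}
Furthermore, $E^Q[e^{-V}]\le E^Q[e^{\Gamma+\psi(Y)}]\le20$.
\end{step}

\begin{step}
\emph{The reference measure.} Let $c=\log E^Q[e^{-V}]$ and $dP=e^{-c-V}dQ$. Then $P\sim Q$ and $H(Q|P)=c$, so $Q\in\cMf$ and $P\sim P^1\otimes\nu$. The state $x_0$ has positive probability, and $P^\bullet(x_0)$ is proportional to
\[
 e^{\psi-\varphi}q_0\,\nu=\tfrac12e^{\psi-2a}\,\nu=\tfrac12\lambda.
\]
Hence $P\{P^\bullet=\lambda\}>0$.

Suppose that an optimal portfolio $-V_*/\gamma$ exists. Comparing $V_*$ with $V_N$ and using \eqref{eq:VN},
\[
 E^Q[e^{V_*-V}]=e^cE^P[e^{V_*}]\le\lim_Ne^cE^P[e^{V_N}]=1.
\]
As $V_*$ is admissible, $E^Q[V_*-V]=0$. The equality case of Jensen's inequality forces $V_*=V$ a.s. Evaluating on $\{X=x_0\}$, we see that the option position of $V_*$ equals $\varphi-\psi$ plus an affine function, $\nu$-a.s. This is impossible because $\psi\in L^1(\nu)$ and $\varphi\notin L^1(\nu)$. \qedhere
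\end{step}
\end{proof}

\begin{remark}\label{rk:Lp}
Suppose that $\nu$ is atomless with bounded support, and take the sets $D_n$ inside that support. By the last part of Lemma~\ref{le:blocks}, $|\varphi|\le a$ and $c_ie^{-a}\le q_i\le1$ for $i\neq0$, with constants $c_i>0$. Since $dP^\bullet(x_i)/d\nu$ is proportional to $q_ie^{-V(x_i,\cdot)}$, every state satisfies
\[
 \Big|\log\frac{dP^\bullet(x_i)}{d\nu}\Big|\le C_i+2a+\psi=C_i+\Big|\log\frac{d\lambda}{d\nu}\Big|
\]
for some constant~$C_i$. If $\nu$ is uniform on $(0,1)$ and $d\lambda/d\nu$ is proportional to $e^{-1/y}$, all these log-densities belong to $L^p(\nu)$ for every $p<1$, and still there is no optimal portfolio.
\end{remark}

\subsection{Two Maturities}

The last example shows that (b) cannot be omitted from Theorem~\ref{th:multi}, even for a product reference measure.

\begin{example}\label{ex:gap}
Let $(X,Y)$ be the canonical process on $\R^2$ and $\T=\{1,2\}$. Let $\nu_1$ be centered with infinite variance, let $\nu_2=\nu_1*N(0,1)$ and $P=\nu_1\otimes\nu_2$. Then (a) holds with $R=P$. The Lebesgue density $p$ of $\nu_2$ is bounded and $\nu_2$ has a finite first moment, so $\log p\in L^1(\nu_2)$. Let $Q$ be the law under which $X\sim\nu_1$ and $Y-X$ is an independent standard Gaussian. Then
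\begin{equation}\label{eq:exdens}
 \log\frac{dQ}{dP}=-\frac{(Y-X)^2}{2}-\log p(Y)-\log\sqrt{2\pi}
\end{equation}
and $Q\in\cMf$.

Let $\phi_n$ be a convex $C^1$ function with $\phi_n''=2\cdot\1_{[-n,n]}$ a.e. The nonnegative variables $\phi_n(Y)-\phi_n(X)-\phi_n'(X)(Y-X)$ increase to $(Y-X)^2$, and their expectation is the same under all $Q'\in\cM$. Hence $E^{Q'}[(Y-X)^2]=1$ for all $Q'\in\cM$. It follows that $H(Q'|P)=H(Q'|Q)+H(Q|P)$, so $Q$ is the martingale Schr\"odinger bridge.

If an optimal portfolio existed, Proposition~\ref{pr:verification} would identify \eqref{eq:exdens} with an element of $\cV_1$ up to a constant. Fixing a typical value of~$X$, its option position at date~$2$ would equal $-y^2/2-\log p(y)$ plus an affine function. This is not $\nu_2$-integrable. In particular, \cite[Theorem~2.4]{NW} does not hold without the support condition \cite[Assumption~2.3]{NW} or a substitute such as~(b).
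\end{example}

\end{document}
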